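# Optimal rates for volatility estimation from limit orders with first-passage executions

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the stochastic boundary model, $n$ ask orders are submitted above a latent efficient log-price. Under standard one-sided noise, the submitted prices determine the integrated volatility at rate $n^{-1/3}$ at best. We let each order rest in the book until it is cancelled, after an independent exponential time, or executed, when the continuous efficient price first reaches it. We find the optimal rates for the complete, exactly time-stamped record of the ask side. For a semimartingale volatility and mean lifetimes of order at least $n^{-2/5}$, they are $n^{-2/5}$ for the integrated and $n^{-1/5}$ for the spot volatility. Executions improve the rates if the mean lifetime is $n^{-\gamma}$ with $\gamma<2/3$, and do not if $\gamma\ge 2/3$. Our estimators average reciprocal passage times and, for short lifetimes, use the cancellation rate. They allow for leverage and endogenous order placement, and satisfy feasible stable central limit theorems at rates arbitrarily close to the optimum. The lower bounds hold for exponential noise in a single stochastic volatility model with known law. We also treat rough spot volatility and noise tail indices below one.

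**Keywords:** first passage time, limit order book, market microstructure, minimax rate, volatility estimation

## 1. Introduction

Intraday prices are commonly modelled as noisy observations of a semimartingale, whose volatility is the quantity of interest. With $n$ observations and regular centred noise, the optimal rates are $n^{-1/4}$ for the integrated volatility [10] and $n^{-1/8}$ for a spot volatility of regularity $1/2$ [11]. Limit orders have more structure, since an ask price should lie above the efficient price. This observation led Bibinger, Jirak and Reiß [5] to a boundary model with one-sided noise, where the optimal rate for the integrated volatility is $n^{-1/3}$. Bibinger [2] proved central limit theorems for the spot volatility at rates arbitrarily close to $n^{-1/6}$. Jump tests are developed in [4]. Recently, [3] considered noise distribution functions of order $x^\beta$ at zero, reported empirical values of $\beta$ typically below one, and indicated the rate $n^{-1/(2+\beta)}$.

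All these works treat a quote as one observation, made at one instant. The introduction of [2] asks whether the full record of submissions, cancellations and executions can be used more efficiently. We answer this question in the model obtained by taking the boundary principle at its word: an ask order lies above the efficient price *for as long as it is in the book*. It is therefore executed when the efficient price reaches it, unless it has been cancelled before.

The mechanism behind our rates is as follows, for $\beta=1$. During a time span $H$ the price moves by about $H^{1/2}$, and about $nH^{3/2}$ orders are placed within this distance. If they live long enough and the price rises, they are executed one after another. The squared distance between two of them, divided by the time between their executions, is approximately $\sigma^2$ times a $\chi^2_1$ variable. It is thus worth one noise-free return, and we gain $nH^{1/2}$ such returns per unit of time. They come in bursts, however, separated by gaps of length $H$. Interpolating a semimartingale volatility across the gaps costs an error of order $H$ in its integral. The two errors balance at $H=n^{-2/5}$.

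We prove that this calculation gives the optimal rates, and we determine how they depend on the lifetime of orders. The effective sample size rises from $n^{2/3}$ for fleeting orders to $n^{4/5}$ for long-lived ones. The transition starts exactly at the block length $n^{-2/3}$ of [5]. It stops short of $n$, although long-lived orders generate of order $n$ exact observations of the efficient price.

Several ingredients have predecessors. The view that resting orders are picked off when the value of the asset crosses them goes back to [8]. First-passage models of execution are examined, critically, in [15]. Passage times have been used for volatility estimation in [6] and [1], and the reciprocal passage time statistic appears in the latter. Sampling at the hitting times of a price grid is studied in [9] and [18]. There, barriers on both sides produce observations throughout the day, whereas our levels are random, one-sided and used up by the price. Faster rates from order book covariates are obtained in [14] and [7] under a parametric model for the noise. Our lower bounds borrow from [5] the idea of revealing the efficient price whenever an order is placed close to it. The constraints imposed by resting orders require a different information bound, which we obtain by coupling Bessel bridges.

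The model is an idealization. The efficient price is continuous, all executions are triggered by it, time stamps are exact, there is no tick grid, and one side of the book is observed. Our claims concern this model.

Section 2 gives the assumptions, Section 3 the estimators and Section 4 the results. Section 5 comments on implementation. Section 6 contains the proofs.

## 2. Model with resting orders and assumptions

On a probability space with a filtration $(\mathcal F^0_t)$ satisfying the usual conditions, let
$$X_t=X_0+\int_0^ta_s\,ds+\int_0^t\sigma_s\,dW_s,\qquad c_t=\sigma_t^2,\qquad t\ge0 .$$

**Assumption 1.** The drift is locally bounded. The volatility is adapted and càdlàg with $\inf_{t\le1}\sigma_t>0$ almost surely. One of the following conditions holds.

- **(H$_\alpha$)** For a given $\tau\in(0,1)$ and some $\alpha\in(0,1]$, $\sup_{0\le u\le s}|c_{\tau+u}-c_\tau|=O_{\mathbb P}(s^\alpha)$ as $s\downarrow0$.
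- **(SM)** $c_t=c_0+\int_0^t\tilde a_s\,ds+M_t$, where $M$ is a locally square-integrable martingale with $\langle M\rangle_t=\int_0^tv_s\,ds$, and $\tilde a$ and $v$ are locally bounded.

Condition (H$_\alpha$) covers rough volatility. Condition (SM) allows for leverage and volatility jumps, and implies (H$_{1/2}$).

Order $i\ge1$ is submitted at time $t_i=i/n$ with limit price
$$Y_i=X_{t_i}+\epsilon_i,\qquad \epsilon_i>0 .$$
We suppress the dependence of the order flow on $n$.

**Assumption 2.** The variable $\epsilon_i$ is $\mathcal F^0_{t_i}$-measurable, and its conditional law given $\mathcal F^0_{t_i-}$ has no atoms. For some $\beta\in(0,1]$ and $\kappa>0$,
$$\mathbb P\big(x<\epsilon_i\le2x\mid\mathcal F^0_{t_i-}\big)\ge\kappa x^\beta,\qquad 0<x\le\kappa .$$

This holds for i.i.d. noise with a continuous distribution function $F(x)=\eta x^\beta(1+o(1))$ as $x\downarrow0$. The standard case of [2, 5] is $\beta=1$. The noise may also be serially dependent and depend on past prices and volatilities.

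**Assumption 3.** The lifetimes $L_i$ are independent of each other and of $\mathcal F^0_\infty$. They are exponential with rate $\lambda_n=\lambda n^\gamma$, where $\lambda>0$ and $\gamma\ge0$.

Let $T_i=\inf\{t\ge t_i:X_t\ge Y_i\}$. Order $i$ is in the book during $[t_i,T_i\wedge(t_i+L_i))$. It is *executed* if $T_i<t_i+L_i$ and *cancelled* otherwise. The data consist of $Y_1,\dots,Y_n$ and of the time and type of every removal in $[0,1]$.

## 3. Construction of volatility estimators

Fix $\rho>0$ with $\gamma\le\rho<2/(2+\beta)$, and set
$$H=n^{-\rho},\qquad m=nH^{\beta/2},\qquad N=mH .$$
Then $\lambda_nH\le\lambda$, and $N$ is a positive power of $n$.

We extract non-overlapping *passages* $[S_j,S_j']$ from the data. Put $S_0'=0$. Let $S_j$ be the first execution time not before $S_{j-1}'$ at which the lowest remaining order exceeds the execution price by at most $m^{-1/2}$. Call this order the *target*, and let $d_j\in(0,m^{-1/2}]$ be its distance. The passage ends at the time $S_j'$ when the target is executed, the target is cancelled, or $H$ time units have elapsed, whichever comes first. Write
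$$\vartheta_j=\inf\{u>0:X_{S_j+u}-X_{S_j}=d_j\}.$$
If the passage ends by execution of the target, we observe $\vartheta_j=S_j'-S_j$ and set
$$Z_j=\frac{d_j^2}{\vartheta_j}\,\phi\Big(\frac{\vartheta_j}H\Big)\,e^{\lambda_n\vartheta_j}. \tag{1}$$
Otherwise $Z_j=0$.

The exponential factor compensates for cancellations, and $\phi$ compensates for the horizon $H$. We take a Lipschitz function with $\phi=1$ on $[0,1/2]$, $\phi=0$ on $[1,\infty)$, and
$$\int_0^\infty(\phi(u)-1)\,u^{-5/2-k}\,du=0,\qquad 0\le k<p. \tag{2}$$
Here $p\ge0$ is a fixed integer with $N^{p+3/2}\ge m^{1/2}$. To construct $\phi$, start from any cutoff and add a linear combination of the functions $w(u)u^{-5/2-k}$, where $w\ge0$ is a bump supported in $(1/2,1)$. The linear system (2) then has an invertible Gram matrix.

For $K\in\mathbb N$, let $\mathcal J(t)$ contain the indices of the first $K$ passages with $S_j>t$. With $h=1/\lceil m^{1/2}\rceil$, our estimators are
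$$\hat\sigma^2_t=\frac1K\sum_{j\in\mathcal J(t)}Z_j,\qquad \widehat{IV}=h\sum_{k=0}^{1/h-1}\hat\sigma^2_{kh}. \tag{3}$$
Passages not finished by time $1$ contribute zero.

Executions occur when the price is high relative to its recent past. Under leverage, the volatility at these times is therefore not representative. This is why (3) looks forward: by optional stopping, the martingale part of $c_{S_j}-c_t$ is centred, however endogenous $S_j$ may be.

## 4. Asymptotic results

Define
$$\gamma_\alpha=\frac2{4\alpha+2+\beta},\qquad\gamma_0=\frac2{2+\beta},\qquad\gamma_*=(\gamma\vee\gamma_\alpha)\wedge\gamma_0,\qquad m_*=n^{1-\beta\gamma_*/2}.$$
If $\gamma<\gamma_0$, the choice $\rho=\gamma_*$ is admissible and gives $m=m_*$. We write $\xrightarrow{st}$ for stable convergence to a mixed normal limit.

**Theorem 1 (Spot volatility).** *Grant Assumptions 1–3 with* (H$_\alpha$). *Let $\gamma<\gamma_0$ and $\gamma_*\le\rho<\gamma_0$.*

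*(a) For $K=\lceil m^{2\alpha/(2\alpha+1)}\rceil$, we have $\hat\sigma_\tau^2-\sigma_\tau^2=O_{\mathbb P}(m^{-\alpha/(2\alpha+1)})$.*

*(b) If $K\to\infty$ and $K=o(m^{2\alpha/(2\alpha+1)})$, then*
$$K^{1/2}(\hat\sigma^2_\tau-\sigma^2_\tau)\xrightarrow{st}\mathcal N(0,2\sigma_\tau^4).$$

In particular, $(K/2)^{1/2}(\hat\sigma_\tau^2/\sigma_\tau^2-1)$ is asymptotically standard normal. No bias correction depending on the noise law is needed.

**Theorem 2 (Integrated volatility).** *Grant Assumptions 1–3 with* (SM), *and put $\alpha=1/2$. Let $\gamma<\gamma_0$ and $\gamma_*\le\rho<\gamma_0$.*

*(a) For $K=1/h$, we have $\widehat{IV}-\int_0^1\sigma_t^2\,dt=O_{\mathbb P}(m^{-1/2})$.*

*(b) If $\rho>\gamma_{1/2}$, $K\to\infty$ and $Kh\to0$, then*
$$\Big(\frac Kh\Big)^{1/2}\Big(\widehat{IV}-\int_0^1\sigma^2_t\,dt\Big)\xrightarrow{st}\mathcal N\Big(0,2\int_0^1\sigma_t^4\,dt\Big),$$
*and $h\sum_k(\hat\sigma_{kh}^2)^2\to\int_0^1\sigma_t^4\,dt$ in probability.*

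The rates in both parts (b) come arbitrarily close to those of parts (a) with $m=m_*$. The bounds in parts (a) are uniform when $a$, $c$, $1/c$ and the constants in the assumptions are uniformly bounded. The next theorem shows that they cannot be improved.

**Theorem 3 (Lower bounds).** *Let $X_t=\int_0^t\sigma_s\,dW_s$. Let the $\epsilon_i$ be i.i.d. Gamma with shape $\beta\in(0,1]$, independent of $(W,\sigma)$. Grant Assumption 3 with any $\gamma\ge0$, and fix $\tau\in(0,1)$. There is $\varepsilon>0$ such that the following hold for all large $n$ and every estimator $\hat T$ based on the data.*

*(a) Let $\alpha\in(0,1]$, and let $\Sigma_\alpha$ be the set of deterministic $c:[0,1]\to[1,2]$ with $|c_t-c_s|\le|t-s|^\alpha$. Then*
$$\sup_{c\in\Sigma_\alpha}\mathbb P_c\big(|\hat T-c_\tau|\ge\varepsilon\, m_*^{-\alpha/(2\alpha+1)}\big)\ge\varepsilon .$$

*(b) Let $\alpha=1/2$ and $c_t=1+\Phi(\tilde W_t)$, where $\Phi$ is the standard normal distribution function and $\tilde W$ is a Brownian motion independent of $W$. Then*
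$$\mathbb P\Big(\Big|\hat T-\int_0^1c_t\,dt\Big|\ge\varepsilon\, m_*^{-1/2}\Big)\ge\varepsilon,\qquad\mathbb P\big(|\hat T-c_\tau|\ge\varepsilon\, m_*^{-1/4}\big)\ge\varepsilon .$$

The model in (b) satisfies (SM) and has no unknown parameter. For $\beta=1$ and $\alpha=1/2$, the rates are as follows.

| Mean lifetime of order $n^{-\gamma}$ | $m_*$ | Spot volatility | Integrated volatility |
|---|---|---|---|
| $0\le\gamma\le2/5$ | $n^{4/5}$ | $n^{-1/5}$ | $n^{-2/5}$ |
| $2/5<\gamma<2/3$ | $n^{1-\gamma/2}$ | $n^{-1/4+\gamma/8}$ | $n^{-1/2+\gamma/4}$ |
| $\gamma\ge2/3$ | $n^{2/3}$ | $n^{-1/6}$ | $n^{-1/3}$ |

In the last row we prove only the lower bounds. Under the assumptions of those papers, they are attained from submitted prices alone by [5] and, up to an arbitrarily small power of $n$, by [2].

**Remark 1.** The law of $(Y_i)$ does not depend on $\gamma$. Theorem 3 with $\gamma=\gamma_0$ therefore bounds every estimator that uses only submitted prices, with $m_*=n^{2/(2+\beta)}$. For all $\beta\in(0,1]$ and $\gamma<\gamma_0$, our rates are strictly faster. With long-lived orders, the exponent for the integrated volatility rises from $1/(2+\beta)$ to $2/(4+\beta)$.

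## 5. Implementation

The passages are found in one pass through the order messages. The tuning depends on $\alpha$, $\beta$ and $\gamma$, and we do not study adaptation to these parameters.

Dropping the exponential factor in (1) changes $Z_j$ by at most a constant times $\lambda_nd_j^2\le\lambda_n/m$. If $\lambda_n=O(m^{1/2})$, Theorems 1 and 2 thus hold without this factor, and the cancellation rate need not be known.

In the first row of the table, $p=0$ is admissible too. The optimal rates are then attained with $H=n^{-2/5}$, gaps of at most $n^{-2/5}$, and $K=\lceil n^{2/5}\rceil$ summands $\phi(\vartheta_j/H)\,d_j^2/\vartheta_j$, for any Lipschitz cutoff $\phi$ as above. We do not report a numerical study.

## 6. Proofs

Throughout, $n$ is large and $C$ is a constant that may change from line to line.

### 6.1. The number of passages

Let $(\mathcal F_t)$ be the smallest filtration satisfying the usual conditions that contains $(\mathcal F_t^0)$ and makes all $t_i+L_i$ stopping times. By independence, Assumptions 1 and 2 remain valid for it.

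We localize by stopping and by replacing $c$ with $\Pi(c)$. Here $\Pi$ is smooth with bounded derivatives, takes values in a compact subset of $(0,\infty)$, and is the identity on a large interval. We may then assume that $0<c_-\le c\le c_+$, that $a$ is bounded and vanishes after time $1$, and, under (SM), that $\tilde a$ and $v$ are bounded.

Girsanov's theorem removes the drift. The density process is continuous and $(\mathcal F_t^0)$-adapted, so Assumptions 2 and 3 are preserved, and $\tilde a$ changes by a bounded term. Tightness and stable convergence are invariant under this change of measure. Hence we take $a=0$ and work on $[0,\infty)$.

Let $D(t)=\max_{j\in\mathcal J(t)}S_j+H-t$. All passages in $\mathcal J(t)$ are finished by time $t+D(t)$.

**Lemma 1.** *For all $t\ge0$, $K\ge1$ and $y>0$,*
$$\mathbb P\big(D(t)>y(H+K/m)\mid\mathcal F_t\big)\le Ce^{-y/C}.$$

*Proof.* Consider the event
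$$A=\Big\{\sup_{u\le H}|X_{t+u}-X_t|\le\sqrt H\Big\}\cap\Big\{\sup_{u\le H}(X_{t+H+u}-X_{t+H})\ge8\sqrt H\Big\}.$$
By time change and the bounds on $c$, we have $\mathbb P(A\mid\mathcal F_t)\ge2p_0$ for a constant $p_0>0$.

Mark order $i$ if $t<t_i\le t+H$, $3\sqrt H<\epsilon_i\le6\sqrt H$ and $L_i>2H$. Given $\mathcal F_t$ and the preceding marks, this has probability at least $\kappa e^{-2\lambda}H^{\beta/2}$. The number $q$ of marked orders thus dominates a binomial variable with mean of order $N$. For some $\kappa'>0$, the event $A\cap\{q\ge2\kappa'N\}$ therefore has conditional probability at least $p_0$.

On this event, the marked prices $y_1<\dots<y_q$ are almost surely distinct and lie in $(X_t+2\sqrt H,\,X_t+7\sqrt H]$. They are executed at times $u_1<\dots<u_q$ in $(t+H,t+2H]$.

We claim that a passage starts at $u_r$ whenever $y_{r+1}-y_r\le m^{-1/2}$. It suffices to exclude $S_j<u_r<S_j'$ for some $j$. In that case $S_j>t$, and the price of the target exceeds $y_r$, since it has not been reached.

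- If $S_j\ge t+H$, the order with price $y_r$ was in the book at $S_j$. This contradicts the choice of the target.
- If $S_j<t+H$, the target is at most $X_t+\sqrt H+m^{-1/2}<y_r$, again a contradiction.

At most $5\sqrt{Hm}=5\sqrt N$ of the gaps exceed $m^{-1/2}$. Hence, with conditional probability at least $p_0$, at least $\kappa'N$ passages start in $(t,t+2H]$.

Apply this to consecutive windows. Then $D(t)$ is stochastically bounded by $H$ plus $2H$ times a sum of $\lceil K/(\kappa'N)\rceil$ independent geometric variables with parameter $p_0$. Since $HK/N=K/m$, an exponential Markov inequality gives the claim. ∎

### 6.2. Moments of the passage statistic

Write $\mathbb E_j=\mathbb E[\,\cdot\mid\mathcal F_{S_j}]$ and $H'=Hc_+/c_-$. For a process $\mathcal Y$, set
$$\chi_j=\frac{d_j^2}{\int_{S_j}^{S_j+\vartheta_j}c_s\,ds},\qquad b_j(\mathcal Y)=\mathbb E_j\Big[\chi_j\mathbf 1_{\{\vartheta_j\le H'\}}\sup_{u\le\vartheta_j}|\mathcal Y_{S_j+u}-\mathcal Y_{S_j}|\Big].$$

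**Lemma 2.** *Given $\mathcal F_{S_j}$, the variable $\chi_j$ is $\chi_1^2$-distributed. Moreover, $|Z_j|\le C\chi_j$ and*
$$|\mathbb E_jZ_j-c_{S_j}|\le C\big(b_j(c)+m^{-1/2}\big), \tag{4}$$
$$\mathbb E_j(Z_j-c_{S_j}\chi_j)^2\le C\big(b_j(c)+N^{-1}\big)^{2/3}. \tag{5}$$
*We have $b_j(W)\le Cm^{-1/2}$ and, under* (SM), *$b_j(c)\le Cm^{-1/2}$.*

*Proof.* We drop the index $j$. By the Dambis–Dubins–Schwarz theorem, $V=\int_S^{S+\vartheta}c_s\,ds$ is conditionally the passage time of a standard Brownian motion at level $d$. Hence $\chi=d^2/V$ is $\chi_1^2$-distributed. The bound on $Z$ follows from $d^2/\vartheta\le c_+\chi$ and $\lambda_nH\le\lambda$.

Put $\Psi(y)=y\,\phi(1/(Hy))$. Its Lipschitz constant does not depend on $H$. If $L'$ is the residual lifetime of the target, then
$$Z=d^2\Psi(1/\vartheta)\,e^{\lambda_n\vartheta}\mathbf 1_{\{L'>\vartheta\}}.$$
Given $\mathcal F_S\vee\mathcal F^0_\infty$, the variable $L'$ is exponential with rate $\lambda_n$, and $\vartheta$ is known. The product of the last two factors therefore has conditional mean one and mean absolute deviation at most $2\lambda_n\vartheta$. It follows that
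$$\mathbb E_jZ=\mathbb E_j\big[d^2\Psi(1/\vartheta)\big],\qquad\mathbb E_j\big|Z-d^2\Psi(1/\vartheta)\big|\le C\lambda_nd^2\le C/N. \tag{6}$$

Next, $d^2|1/\vartheta-c_S/V|=\chi\,|V/\vartheta-c_S|$, and both $\Psi(1/\vartheta)$ and $\Psi(c_S/V)$ vanish if $\vartheta>H'$. Thus
$$\mathbb E_j\big|d^2\Psi(1/\vartheta)-d^2\Psi(c_S/V)\big|\le Cb_j(c). \tag{7}$$

The variable $V/c_S$ has density $d(2\pi c_St^3)^{-1/2}e^{-d^2/(2c_St)}$. With $x=d^2/H\le1/N$, we get
$$\mathbb E_j\big[d^2\Psi(c_S/V)-c_S\chi\big]=\frac{x^{3/2}}{\sqrt{2\pi c_S}}\int_{1/2}^\infty(\phi(u)-1)\,u^{-5/2}e^{-x/(2c_Su)}\,du .$$
Expanding the exponential and using (2) bounds this by $CN^{-p-3/2}\le Cm^{-1/2}$. With (6) and (7), this proves (4).

The same integral with $|\phi-1|$ shows that $\mathbb E_j|Z-c_S\chi|\le C(b_j(c)+1/N)$. Fourth moments are bounded, so interpolation between $L^1$ and $L^4$ gives (5).

Finally, let $\mathcal Y=W$, or $\mathcal Y=c$ under (SM). Doob's inequality gives $\mathbb E_j\sup_{u\le s}|\mathcal Y_{S+u}-\mathcal Y_S|^2\le Cs$ for bounded $s$. By Cauchy–Schwarz, the event $\{\vartheta\le d^2\}$ contributes at most $Cd$ to $b_j(\mathcal Y)$. On $\{2^{k-1}d^2<\vartheta\le2^kd^2\}$ we have $\chi\le C2^{-k}$, so this event contributes at most $C2^{-k/2}d$. Summing over $k\ge1$ gives $b_j(\mathcal Y)\le Cd$. ∎

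Set $\zeta_j=Z_j-\mathbb E_jZ_j$. Since $S_j'\le S_{j+1}$, these are martingale differences for $(\mathcal F_{S_{j+1}})_j$, with bounded conditional fourth moments. By (4) and (5), whenever $b_j(c)\to0$ uniformly,
$$\mathbb E_j\zeta_j^2=2c_{S_j}^2+o(1)\quad\text{uniformly in } j. \tag{8}$$

### 6.3. Proof of Theorem 1

The condition $\rho\ge\gamma_\alpha$ means $H\le m^{-1/(2\alpha+1)}$. Hence $r_n=H+K/m\le3m^{-1/(2\alpha+1)}$, and Lemma 1 gives $D(\tau)=O_{\mathbb P}(r_n)$. In particular, all passages in $\mathcal J(\tau)$ are observed with probability tending to one.

Let $\varepsilon_n\to0$ be any sequence with $\varepsilon_n/r_n^\alpha\to\infty$. For $t\ge\tau$, project $c_t$ onto $[c_\tau-\varepsilon_n,c_\tau+\varepsilon_n]$, keeping $W$, $(\epsilon_i)$ and $(L_i)$ unchanged. By (H$_\alpha$), this alters the estimator only on an event of vanishing probability. Lemmas 1 and 2 apply to the modified model, where $b_j(c)\le2\varepsilon_n$ for $j\in\mathcal J(\tau)$. So (4) gives
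$$\hat\sigma_\tau^2-c_\tau=\frac1K\sum_{j\in\mathcal J(\tau)}\zeta_j+O\big(\varepsilon_n+m^{-1/2}\big).$$
The first term is $O_{\mathbb P}(K^{-1/2})$. As $\varepsilon_n/r_n^\alpha$ may diverge arbitrarily slowly, (a) follows.

For (b), choose $\varepsilon_n=o(K^{-1/2})$. By (8), the fourth moment bound and the martingale central limit theorem, $(2K)^{-1/2}c_\tau^{-1}\sum_j\zeta_j$ is asymptotically standard normal. This also holds conditionally on any event in $\mathcal F_\tau$ of positive probability.

With probability tending to one, the statistic agrees with an $\mathcal F_{\tau+s_n}$-measurable variable for some $s_n\downarrow0$. For bounded $Y$, right-continuity gives $\mathbb E[Y\mid\mathcal F_{\tau+s_n}]\to\mathbb E[Y\mid\mathcal F_\tau]$ in $L^1$. The convergence is therefore stable. ∎

### 6.4. Proof of Theorem 2

Write $\mathcal J_k=\mathcal J(kh)$ and $D_k=D(kh)$. Since $H+K/m\le Ch$, Lemma 1 gives
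$$\mathbb P(D_k>yh)\le Ce^{-y/C}.$$
By Cauchy–Schwarz, the passages unfinished at time $1$ contribute at most $Ch\sum_k\mathbb P(D_k>1-kh)^{1/2}\le Ch$ in $L^1$. We may thus treat all passages as observed.

**Step 1.** Let $\nu_j=\#\{k:j\in\mathcal J_k\}$, which is $\mathcal F_{S_j}$-measurable. Define the predictable process
$$R_t=\frac hK\sum_k\sum_{j\in\mathcal J_k}\mathbf 1_{\{kh<t\le S_j\}}.$$
By (4) and the last assertion of Lemma 2,
$$\widehat{IV}-\int_0^1c_t\,dt=\frac hK\sum_j\nu_j\zeta_j+\int_0^\infty R_t\,dc_t-\int_0^1\big(h\lceil t/h\rceil-t\big)\,dc_t+O(h).$$
Minkowski's inequality yields
$$\|R_t\|_{L^2}\le h\sum_{k:\,kh<t}\mathbb P(D_k\ge t-kh)^{1/2}\le Ch\,e^{-(t-1)_+/(Ch)}.$$
By (SM) and Itô's isometry, both integrals are $O_{\mathbb P}(h)$. Furthermore,
$$\mathbb E\sum_j\nu_j^2=\sum_{k,k'}\mathbb E|\mathcal J_k\cap\mathcal J_{k'}|\le K\sum_k\Big(1+2\sum_{l\ge1}\mathbb P(D_k>lh)\Big)\le\frac{CK}h. \tag{9}$$
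The total error is thus $O_{\mathbb P}((h/K)^{1/2}+h)$, which proves (a).

**Step 2.** Under the conditions of (b), we have $h=o((h/K)^{1/2})$ and $H+K/m=o(h)$. The latter implies $\sum_{l\ge1}\mathbb P(D_k>lh\mid\mathcal F_{kh})\to0$ uniformly. Put
$$\mathcal J_k'=\{j\in\mathcal J_k:S_j+H\le(k+1)h\},\qquad\xi_k=(h/K)^{1/2}\sum_{j\in\mathcal J_k'}\zeta_j .$$
Repeat (9) for the sets $\mathcal J_k\setminus\mathcal J_k'$, which are empty unless $D_k>h$. This shows that the normalized error equals $\sum_k\xi_k+o_{\mathbb P}(1)$.

Each $\xi_k$ is $\mathcal F_{(k+1)h}$-measurable and centred given $\mathcal F_{kh}$. By [13, Theorem IX.7.28], the claimed stable convergence follows if, for every $t\le1$ and in probability,
$$\sum_{kh<t}\mathbb E[\xi_k^2\mid\mathcal F_{kh}]\to2\int_0^tc_s^2\,ds,\qquad\sum_k\mathbb E\xi_k^4\to0,$$
$$\sum_{kh<t}\mathbb E\big[\xi_k(\mathcal M_{(k+1)h}-\mathcal M_{kh})\mid\mathcal F_{kh}\big]\to0 .$$
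Here $\mathcal M$ is $W$ or any bounded martingale orthogonal to $W$.

The first condition follows from (8), (SM) and $\mathbb P(D_k>h\mid\mathcal F_{kh})\to0$. Burkholder's inequality gives $\mathbb E\xi_k^4\le Ch^2$, and hence the second. By optional stopping, the $L^1$ norm of the third sum is at most
$$(h/K)^{1/2}\,\mathbb E\sum_k\sum_{j\in\mathcal J_k'}\big|\mathbb E_j\big[Z_j(\mathcal M_{S_j'}-\mathcal M_{S_j})\big]\big|. \tag{10}$$
For $\mathcal M=W$, each summand is at most $Cb_j(W)\le Ch$. Thus (10) is $O((Kh)^{1/2})$.

Now let $\mathcal M$ be orthogonal to $W$. Martingale representation for the time-changed Brownian motion shows that $\chi_j-1$ is a stochastic integral with respect to $W$ after $S_j$. We may therefore replace $Z_j$ by $Z_j-c_{S_j}\chi_j$ in (10). There are at most $K/h$ summands, and the passages do not overlap. By Cauchy–Schwarz and (5), the expression (10) is $o(1)\,(\mathbb E(\mathcal M_1-\mathcal M_0)^2)^{1/2}$.

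Finally, Lemmas 1 and 2 give $\sup_k\mathbb E(\hat\sigma_{kh}^2-c_{kh})^2\to0$ when all passages are observed. The unfinished passages are negligible by the argument at the start of the proof. This proves the last assertion. ∎

### 6.5. The information in the order book

We now work in the setting of Theorem 3. The noise density $f$ is decreasing and satisfies
$$f(v)\le Cv^{\beta-1},\qquad|(\log f)'(v)|\le Cg(v),\qquad g(v)=1+(1-\beta)/v. \tag{11}$$
Put $\Delta=n^{-\gamma_0}$, so that $n\Delta=\Delta^{-\beta/2}\ge1$. Let $c^+$ and $c^-$ be continuous deterministic functions with values in $[1,2]$, with $|c^+-c^-|\le\delta$ on the interval considered.

A *step* starts at time $s$ from $X_s=x$. It has a barrier $B\in(x,x+\sqrt\Delta]$ and a deadline $s'\in(s,s+\Delta]$. Call an order *close* if $Y_i\le B+\sqrt\Delta$. The step ends at the first time $t>s$ at which $X$ hits $B$, a close order is submitted, or the deadline is reached. We record $t$, $X_t$ and all prices submitted in $(s,t]$.

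**Lemma 3.** *The Kullback–Leibler divergence between the laws of this record under $c^+$ and $c^-$ is at most $C\delta^2$, uniformly in $s,x,B,s'$.*

*Proof.* **Step 1: a representation.** Let $d=B-x$ and $e=(d,0,0)\in\mathbb R^3$. Let $\varphi_V$ be the density of $\mathcal N(0,VI_3)$, and let $\mathbf W$ be a three-dimensional Brownian motion. For $\theta\in\{+,-\}$, set
$$V^\theta_u=\int_s^uc^\theta_r\,dr,\qquad G_u^\theta=\int_s^u\sqrt{c_r^\theta}\,d\mathbf W_r .$$
For $t\in(s,s']$ and $z\in\mathbb R^3$, define
$$D^\theta_u=\Big|e+G^\theta_u+\frac{V_u^\theta}{V_t^\theta}\big(z-e-G_t^\theta\big)\Big|,\qquad s\le u\le t .$$
This is the modulus of a time-changed Brownian bridge from $e$ to $z$.

We use two classical facts relating killed Brownian motion to the three-dimensional Bessel process, see [12] and [17, Chapters VI and XI].

- On the event that $X$ stays below $B$ on $[s,t]$, the law of $(B-X_u)_{s\le u\le t}$ is the image under $D^\theta$ of the measure $(d/|z|)\,\varphi_{V_t^\theta}(z-e)\,dz\otimes\mathbb P(d\mathbf W)$.
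- The hitting time of $B$ has density $2\pi d\,c^\theta_t\varphi_{V_t^\theta}(e)$. Given that it equals $t$, the process $B-X$ is distributed as $D^\theta$ with $z=0$.

The record is consequently a function, not depending on $\theta$, of the type of ending, $t$, $z$, $\mathbf W$ and the variables $v_i=Y_i-B$. With respect to a measure not depending on $\theta$, these have the joint density
$$p^\theta=k^\theta\prod_{i\text{ not close}}f\big(v_i+D^\theta_{t_i}\big)\mathbf 1_{\{v_i>\sqrt\Delta\}},$$
where the product is over orders submitted in $(s,t]$, and
$$k^\theta=\begin{cases}2\pi d\,c_t^\theta\,\varphi_{V_t^\theta}(e)&\text{for a hit, with } z=0,\\[2pt](d/|z|)\,\varphi_{V_t^\theta}(z-e)&\text{for the deadline},\\[2pt](d/|z|)\,\varphi_{V_t^\theta}(z-e)\,f(v_l+|z|)\,\mathbf 1_{\{-|z|<v_l\le\sqrt\Delta\}}&\text{for a close order } l.\end{cases}$$
The only factor in which $f$ can be evaluated near zero does not depend on $\theta$. In particular, $p^+$ and $p^-$ have the same support.

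**Step 2: the likelihood ratio.** Let $\Lambda=\log(p^+/p^-)$. Since $|p^+-p^-|\le(p^+\vee p^-)|\Lambda|$, the divergence is at most
$$\int(p^+-p^-)\Lambda\le\int\Lambda^2p^++\int\Lambda^2p^- .$$
Put $U=|z-e|/\sqrt{t-s}$ and $\Gamma=\sup_u|D_u^+-D_u^-|$. By (11),
$$|\Lambda|\le C\delta(1+U^2)+C\,\Gamma\sum_{i\text{ not close}}g(v_i).$$
We have $|V^+_u/V^+_t-V^-_u/V^-_t|\le C\delta$, and hence
$$\Gamma\le C\delta\sqrt\Delta\,U+C\delta\sup_u|G_u^-|+2\sup_u|G_u^+-G_u^-|.$$
Doob's inequality gives $\int\Gamma^2\,\mathbb P(d\mathbf W)\le C\delta^2\Delta(1+U^2)$.

**Step 3: integration.** At most $2n\Delta=2\Delta^{-\beta/2}$ orders are submitted during the step. Each factor in the product has mass at most one and is bounded by $f(v_i)\mathbf 1_{\{v_i>\sqrt\Delta\}}$. By (11),
$$\int_{\sqrt\Delta}^\infty gf\le C\Delta^{(\beta-1)/2},\qquad\int_{\sqrt\Delta}^\infty g^2f\le C\Delta^{(\beta-2)/2}.$$
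The integral of $(\sum_ig(v_i))^2$ against the product is therefore at most $C/\Delta$. Integrating first over these $v_i$ and then over $\mathbf W$, we obtain
$$\int\Lambda^2p^\theta\le C\delta^2\int(1+U)^4k^\theta .$$
It remains to bound the last integral for each type of ending.

For a hit, $U^2\le2d^2/V_t^\theta$, and $d^2/V^\theta_t$ is $\chi^2_1$-distributed under the hitting time density. The integral is thus bounded.

For the other types we use that, uniformly in $d$ and $t$,
$$\int(1+U)^5\,\frac d{|z|}\,\varphi_{V_t^\theta}(z-e)\,dz\le C. \tag{12}$$
This follows from Cauchy–Schwarz and the bound $\mathbb E|y+\mathbf Z|^{-2}\le C|y|^{-2}$ for a standard normal vector $\mathbf Z$ in $\mathbb R^3$. To see this bound, split according to whether $|y+\mathbf Z|\ge|y|/2$. The remaining part is at most $C|y|e^{-|y|^2/8}$.

Inequality (12) settles the deadline. For a close order, integration over $v_l$ gives a factor at most
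$$C(\sqrt\Delta+|z|)^\beta\le C\Delta^{\beta/2}(1+U).$$
There are at most $2\Delta^{-\beta/2}$ possible indices $l$, so (12) settles this case too. ∎

We now cover a block $J=[s_0,s_0+h]$ by steps. From here on, $h$ denotes any length with $\Delta\le h\le s_0$. Suppose that $c^+=c^-$ on $[0,s_0]$. Let $X^*=\max_{[s_0-h,s_0]}X$, and let all lifetimes be known.

Starting at $s_0$, run consecutive steps with
$$B=\min\big(x+\sqrt\Delta,\ X^*,\ \text{lowest price in the book at time } s\big),\qquad s'=(s+\Delta)\wedge(s_0+h).$$
Stop when $X$ hits $X^*$ or time $s_0+h$ is reached. In the second case, call the record *complete*.

No execution occurs strictly inside a step. By induction, the record therefore determines all submissions and removals, and the state of the book, up to its end. Its conditional law $Q^\pm$ depends on the past only through $X_{s_0}$, $X^*$, the book at $s_0$ and the lifetimes.

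**Lemma 4.** *With the expectation taken over the past and the lifetimes,*
$$\mathbb E\int_{\{\mathrm{complete}\}}dQ^+\wedge dQ^-\ \ge\ \frac13-C\delta\Big(nh\,\big((h\wedge\lambda_n^{-1})\vee\Delta\big)^{\beta/2}\Big)^{1/2}.$$

*Proof.* The variables $X^*-X_{s_0}$ and $\max_JX-X_{s_0}$ are independent and half-normal, with variance parameters in $[h,2h]$. The record is thus complete with probability at least $(2/\pi)\arctan(2^{-1/2})>1/3$.

By the chain rule and Lemma 3, the expected divergence of $Q^+$ from $Q^-$ is at most $C\delta^2$ times the expected number of steps under $c^+$. We count the steps by their endings.

- At most $h/\Delta+1$ steps end at a deadline, and at most one ends at $X^*$.
- The squared increments of $X$ over the steps have expected sum at most $2h$. On average, at most $2h/\Delta$ steps thus end at a barrier $x+\sqrt\Delta$.
- A close order satisfies $\epsilon_i\le2\sqrt\Delta+\sup_{t_i-\Delta\le u\le t_i}|X_u-X_{t_i}|$. By (11), this has probability at most $C\Delta^{\beta/2}$. The expected number of such steps is at most $Cnh\Delta^{\beta/2}=Ch/\Delta$.
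- Suppose a step ends at the price of an order $i$ that was in the book at its start. This happens at most once for each $i$. It requires $t_i>s_0-h$, since older orders still in the book lie above $X^*$. It also requires
$$\epsilon_i\le\sup_{u\le(L_i+\Delta)\wedge2h}(X_{t_i+u}-X_{t_i}).$$
By (11) and Jensen's inequality, this has probability at most $C((h\wedge\lambda_n^{-1})\vee\Delta)^{\beta/2}$.

Since $h/\Delta=nh\Delta^{\beta/2}$, the expected number of steps is at most $Cnh((h\wedge\lambda_n^{-1})\vee\Delta)^{\beta/2}$. The integral in the lemma is at least $Q^+(\text{complete})$ minus the total variation distance between $Q^+$ and $Q^-$. Pinsker's and Jensen's inequalities finish the proof. ∎

### 6.6. Proof of Theorem 3

Let $h_*=m_*^{-1/(2\alpha+1)}$, so that $h_*\ge n^{-\gamma_\alpha}\gg\Delta$. If $\gamma\le\gamma_\alpha$, then $h_*=n^{-\gamma_*}$. Otherwise $\lambda_n^{-1}\vee\Delta\le Cn^{-\gamma_*}$. In both cases, for $\Delta\le h\le h_*$, the lower bound in Lemma 4 is at least
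$$\tfrac13-C\delta\,(hm_*)^{1/2}. \tag{13}$$

**Step 1: part (a).** Take $h=h_*$, centre $J$ at $\tau$, and let
$$c^-=1,\qquad c_t^+=1+\varepsilon_1(h/2-|t-\tau|)_+^\alpha .$$
Both functions lie in $\Sigma_\alpha$, and $\delta\le\varepsilon_1h^\alpha$. For small $\varepsilon_1$, the quantity (13) is at least $1/4$.

Given the past and a complete record, the data after $J$ have the same law under both hypotheses. The two laws of the data thus have total variation distance at most $3/4$. Every estimator consequently errs by at least $\varepsilon_1(h/2)^\alpha/2$ with probability at least $1/8$ under one of them.

**Step 2: hidden signs.** For (b), take $h=\varepsilon_1m_*^{-1/2}$ and the blocks $J_k=[(2k-1)h,2kh]$, for $1\le k\le k_n=\lfloor1/(2h)\rfloor$. Let $\psi_k$ be the tent function on $J_k$ with height $\sqrt h/2$. The variables $A_k=\int\psi_k'\,d\tilde W$ are i.i.d. standard normal and independent of $\bar W=\tilde W-\sum_kA_k\psi_k$.

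Call block $k$ *good* if $1\le|A_k|\le2$. Let $\mathcal H$ be generated by $\bar W$, all $|A_k|$, and the signs of the $A_k$ on the blocks that are not good. Given $\mathcal H$, the signs $\theta_k$ on the good blocks are independent and uniform. Flipping $\theta_k$ changes $c$ only on $J_k$, and by at most $\sqrt h$.

Since $\mathbb P(1\le|A_k|\le2)>1/5$ and $\sup|\bar W-\tilde W|\to0$ in probability, the event
$$\Omega_0=\Big\{\sup_{[0,1]}|\bar W|\le2,\ \text{at least } k_n/5 \text{ blocks are good}\Big\}\in\mathcal H$$
has probability bounded away from zero.

We give the statistician $\mathcal H$, all lifetimes and, in chronological order, the following:

- outside the good blocks, the path of $X$ and all submitted prices;
- on each good block, the record from Lemma 4;
- if that record is incomplete, also $\theta_k$ and the path and prices on the block.

This determines the data. It also determines $X$, $X^*$ and the book at the start of each block. Given what has been revealed earlier, the law of what is revealed on a good block depends on the signs only through $\theta_k$. The law of what is revealed elsewhere does not depend on them.

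The likelihood is thus a product of factors that each involve one sign. Hence the signs are independent under the posterior.

Let $w_k$ be the smaller of the two posterior probabilities of $\theta_k$. Lemma 4 holds for every value of the earlier signs. By (13) with $\delta=\sqrt h$, for small $\varepsilon_1$,
$$\mathbb E[w_k\mid\mathcal H]\ge\tfrac12\big(\tfrac13-C\varepsilon_1\big)\ge\tfrac18\quad\text{on good blocks}. \tag{14}$$
As $w_k\le1/2$, the average of the $w_k$ over the good blocks is at least $1/16$ with conditional probability at least $1/8$. On $\Omega_0$ we then have $\sum_kw_k\ge k_n/80$.

**Step 3: anti-concentration.** Up to an $\mathcal H$-measurable term, $\int_0^1c_t\,dt$ equals $\sum_{k\text{ good}}\theta_kI_k$. On $\Omega_0$,
$$I_k=\frac12\int_{J_k}\Big(\Phi\big(\bar W_t+|A_k|\psi_k(t)\big)-\Phi\big(\bar W_t-|A_k|\psi_k(t)\big)\Big)dt\ \ge\ r:=\frac{\Phi'(3)}4\,h^{3/2}.$$

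Write $\mathcal Q(Y;r)=\sup_x\mathbb P(x\le Y\le x+r)$. The Kolmogorov–Rogozin inequality [16, Chapter 2] states that, for independent variables $Y_k'$ and $r'\ge r$,
$$\mathcal Q\Big(\sum_kY'_k;r'\Big)\le C\,\frac{r'}r\Big(\sum_k\big(1-\mathcal Q(Y_k';r)\big)\Big)^{-1/2}.$$
Under the posterior, $1-\mathcal Q(\theta_kI_k;r)=w_k$. On the event from Step 2, every interval of length $r'=2\varepsilon_2h$ therefore has posterior probability at most
$$C\,\varepsilon_2\,h\cdot h^{-3/2}k_n^{-1/2}\le C\varepsilon_2 .$$
For small $\varepsilon_2$, this is at most $1/2$. Every estimator then errs by at least $\varepsilon_2h$ with probability at least $\mathbb P(\Omega_0)/16$. This is the first claim in (b).

For the second claim, use a single block centred at $\tau$. With probability bounded away from zero, it is good and $\sup|\bar W|\le2$. The two possible values of $c_\tau$ then differ by at least $\Phi'(3)\sqrt h$. By (14), every estimator errs by at least half this distance with conditional probability at least $1/8$. ∎

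## References

1. Andersen, T. G., Dobrev, D. and Schaumburg, E. (2008). Duration-based volatility estimation. Working paper.
2. Bibinger, M. (2024). Inference on the intraday spot volatility from high-frequency order prices with irregular microstructure noise. *J. Appl. Probab.* 61, 858–885.
3. Bibinger, M., Grüber, A. and Jirak, M. (2026). Asset-specific limit order microstructure noise: Parameter estimation and empirical evidence. arXiv:2608.05838.
4. Bibinger, M., Hautsch, N. and Ristig, A. (2026). Jump detection in high-frequency order prices. *J. Econometrics* 253, 106133.
5. Bibinger, M., Jirak, M. and Reiß, M. (2016). Volatility estimation under one-sided errors with applications to limit order books. *Ann. Appl. Probab.* 26, 2754–2790.
6. Cho, D. C. and Frees, E. W. (1988). Estimating the volatility of discrete stock prices. *J. Finance* 43, 451–466.
7. Clinet, S. and Potiron, Y. (2019). Testing if the market microstructure noise is fully explained by the informational content of some variables from the limit order book. *J. Econometrics* 209, 289–337.
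8. Copeland, T. E. and Galai, D. (1983). Information effects on the bid-ask spread. *J. Finance* 38, 1457–1469.
9. Fukasawa, M. and Rosenbaum, M. (2012). Central limit theorems for realized volatility under hitting times of an irregular grid. *Stochastic Process. Appl.* 122, 3901–3920.
10. Gloter, A. and Jacod, J. (2001). Diffusions with measurement errors. I. Local asymptotic normality. *ESAIM Probab. Stat.* 5, 225–242.
11. Hoffmann, M., Munk, A. and Schmidt-Hieber, J. (2012). Adaptive wavelet estimation of the diffusion coefficient under additive error measurements. *Ann. Inst. H. Poincaré Probab. Statist.* 48, 1186–1216.
12. Imhof, J.-P. (1984). Density factorizations for Brownian motion, meander and the three-dimensional Bessel process, and applications. *J. Appl. Probab.* 21, 500–510.
13. Jacod, J. and Shiryaev, A. N. (2003). *Limit Theorems for Stochastic Processes*, 2nd ed. Springer.
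14. Li, Y., Xie, S. and Zheng, X. (2016). Efficient estimation of integrated volatility incorporating trading information. *J. Econometrics* 195, 33–50.
15. Lo, A. W., MacKinlay, A. C. and Zhang, J. (2002). Econometric models of limit-order executions. *J. Financial Econ.* 65, 31–71.
16. Petrov, V. V. (1995). *Limit Theorems of Probability Theory*. Oxford University Press.
17. Revuz, D. and Yor, M. (1999). *Continuous Martingales and Brownian Motion*, 3rd ed. Springer.
18. Robert, C. Y. and Rosenbaum, M. (2011). A new approach for the dynamics of ultra-high-frequency data: The model with uncertainty zones. *J. Financial Econometrics* 9, 344–366.
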